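# Approximating Dense Optimal Projective Clusters of Arbitrary Orientation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the density-based model of Procopiuc, Jones, Agarwal, and Murali, a projective cluster holds an $\alpha$ fraction of the data and loses a factor $\beta$ of its quality for each unbounded direction. We study the complexity of this model when the directions are arbitrary. Suppose that some dense cluster is at least as good as a single point, as the hypothesis of the original analysis implies. We give a Monte Carlo algorithm that comes within factors $1\pm\varepsilon$ of the required width, the required density, and the optimal quality. For fixed $\alpha,\beta,\varepsilon$ and $n$ points in $\mathbb R^d$, it uses $O(d\,n^{1+K\log(2/\alpha)/\log(1/\beta)})$ real operations, where $K$ depends only on $\varepsilon$. Under Gap-ETH the exponent must be $\Omega(\log\alpha/\log\beta)$, provided that $\beta<1/2$, $\alpha$ is below a fixed power of $\beta$, and $\varepsilon$ is small. Under ETH no polynomial-time algorithm attains the optimal quality exactly, even at a constant multiple of the width. This separates oriented clusters from axis-parallel ones.

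## 1. ORIENTED PROJECTIVE CLUSTERING

A projective cluster is a group of points that are close together along some directions and unconstrained along the others. Procopiuc, Jones, Agarwal, and Murali [18] turned this idea into an optimization problem. A cluster must have width $w$ and contain $\alpha n$ points, and a parameter $\beta$ sets the exchange rate between points and bounded directions. For axis-parallel clusters, their algorithm DOC attains the optimal quality at width $2w$ in polynomial time. Olson and Lyons [14] later reduced the running time to $O(nd^{1+\log\alpha/\log\beta})$. Arbitrarily oriented clusters, which heuristics such as ORCLUS [1] look for, were left to future work in [18].

An oriented cluster is a set of points near a flat of some dimension $t$, and much is known about fitting flats when $t$ is a constant. Har-Peled and Varadarajan [9] fit a prescribed fraction of the points, within $1+\varepsilon$ times the best radius, in time $d\,n^{\mathrm{poly}(t/\varepsilon)}$. Without outliers the time can be made linear in $nd$, at the cost of a factor doubly exponential in $t^2$ [10, 15]. Ding [5] adapts such greedy methods to outliers, discarding slightly more points than the optimum does. Sums of powers of distances can be minimized approximately in time $nd\exp(\mathrm{poly}(t/\varepsilon))$ [19]; see [4, 6] for versions with outliers.

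In the model of [18], however, $t$ is chosen by the quality measure. Since each unbounded direction costs a factor $\beta$, a cluster that competes with a single point has $t=O(\log n)$, and $t$ can be this large. At that value the bounds above are superpolynomial. Even a factor $2^{t\log t}$ would be too much. We therefore ask: *is the exponential price of a dimension high enough to make the oriented problem polynomial, and if so, with what exponent?*

**Our Contributions.** The answer depends on whether an $\varepsilon$ fraction of the cluster may be lost.

1. If at least $\alpha n$ points lie within a given radius of a $t$-flat, we find a $t$-flat that covers a $1-\varepsilon$ fraction of them within $1+\varepsilon$ times that radius. The time is $(2/\alpha)^{K(t+1)}nd$, with $K=\mathrm{poly}(1/\varepsilon)$ (Theorem 1). Nothing is assumed about the other points, or about the spread of the cluster along its flat.
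2. This gives a polynomial-time scheme for the oriented problem whenever some dense cluster is at least as good as a single point (Theorem 2). To our knowledge, the best earlier guarantee is the quasi-polynomial one implied by [9].
3. Under Gap-ETH, for $\beta<1/2$ and sufficiently small $\alpha$ and $\varepsilon$, our exponent is optimal up to a factor depending only on $\varepsilon$ (Theorem 3). The ratio $\log\alpha/\log\beta$, which appears in the exponent of $d$ in [14], now has to appear in the exponent of $n$.
4. Under ETH, matching the optimal quality at width $O(w)$, as DOC does, is impossible in time $n^{o(\log n)}$ (Theorem 4).

**Rounding versus guessing.** We use the semidefinite relaxation of flat fitting studied by Varadarajan, Venkatesh, Ye, and Zhang [20], and look for its *most fractional* solution. If that solution is very fractional, we round it almost without loss and without adding a dimension. Otherwise we guess a cutting plane. The number of guesses depends only on $\varepsilon$, which keeps the exponent linear in $t$.

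This dichotomy is in the spirit of global correlation rounding [3], and our measure of progress resembles those used for core-sets [15]. Our sampling lemma combines random projection, as used in margin bounds [2], with the counting of sign patterns [21].

Section 2 defines the problem. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. DEFINITION OF AN OPTIMAL ORIENTED CLUSTER

Let $S$ be a multiset of $n$ points in $\mathbb R^d$, let $w>0$, and let $0<\alpha,\beta,\varepsilon<1$. An arbitrary subspace has no preferred basis, so we replace the cube of [18] by a ball. Remark 1 treats another natural choice.

**DEFINITION 1.** *An* oriented cluster of width $w$ *is a pair $(\mathcal C,\mathcal D)$, where $\mathcal C\subseteq S$, $\mathcal D$ is a linear subspace, and the orthogonal projection of $\mathcal C$ onto $\mathcal D$ fits in a ball of diameter $w$. It is* $\alpha$-dense *if $|\mathcal C|\ge\alpha n$.*

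Equivalently, $\mathcal C$ lies within distance $w/2$ of a flat with normal space $\mathcal D$. This flat has dimension $t=d-\dim\mathcal D$.

A quality measure $\mu$ is $\beta$-balanced if it is increasing and $\mu(a,b)=\mu(\beta a,b+1)$ [18]. Then $\mu(|\mathcal C|,\dim\mathcal D)=\mu(|\mathcal C|\beta^t,d)$, so all such measures rank clusters by the following quantity.

**DEFINITION 2.** *The* score *of $(\mathcal C,\mathcal D)$ is $|\mathcal C|\beta^t$. We write $\mathrm{OPT}$ for the largest score of an $\alpha$-dense oriented cluster of width $w$.*

Our approximation factors refer to the score, which is proportional to the standard measure $\mu(a,b)=a(1/\beta)^b$. The analysis of DOC rests on the hypothesis of [18, Lemma 1], which in our setting reads:

$$\text{no cluster of width } w, \text{ of any density, has score above } \mathrm{OPT}. \tag{$*$}$$

A single point has score $1$, so $(*)$ implies $\mathrm{OPT}\ge1$. Our algorithm needs only this weaker condition, and our lower bounds hold even under $(*)$. If $\mathrm{OPT}\ge 1$, an optimal cluster has $n\beta^t\ge1$, that is,

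$$t\le \log n/\log(1/\beta). \tag{1}$$

From now on we scale so that $w=2$. Upper bounds count operations on real numbers. Square roots and Gaussian samples have unit cost, and diagonalizing a symmetric matrix has cost polynomial in its order. We write $P_L$ for the orthogonal projection onto a subspace $L$.

## 3. APPROXIMATING AN OPTIMAL ORIENTED CLUSTER

Like DOC, the algorithm draws many small samples in the hope that one lies inside the optimal cluster. Two things must be shown. A sample of size $O(t)$, with no logarithmic factor, must represent the cluster. Also, a flat of dimension at most $t$ must be fitted to that sample in time $2^{O(t)}$.

Put $\eta=1/\lceil12/\varepsilon\rceil$ and $k=t+1$. To work with linear subspaces, we lift each $p\in S$ to $\hat p=(p,\Lambda)\in\mathbb R^{d+1}$, where $\Lambda=(2+\max_{p\in S}|p|)/\eta$. A subspace $L\subseteq\mathbb R^{d+1}$ gives back the flat $F_L=\{f:(f,\Lambda)\in L\}$.

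Adapting a term from [18], we call a sample $X$ from a multiset $\mathcal C$ *discriminating* if the following holds. Every subspace of dimension at most $k$ that is within $1+4\eta$ of all but an $\eta$ fraction of $X$ is within $1+5\eta$ of all but a $2\eta$ fraction of $\mathcal C$.

To fit a sample $X$, we identify its span with $\mathbb R^m$ and relax the projection onto the bounded directions to a symmetric matrix. For a set $U$ of unit vectors, let $\mathcal Y(U)$ consist of the symmetric $m\times m$ matrices $Y$ with

$$0\preceq Y\preceq I,\qquad \operatorname{tr}Y\ge m-k-1,$$
$$p^\top Yp\le1\ \ (p\in X),\qquad u^\top Yu\ge1-\eta/4\ \ (u\in U).$$

The *fractionality* of $Y$ is $\tau(Y)=\operatorname{tr}(Y-Y^2)$. It is concave, and it vanishes on projections. We use the constants

$$r=\eta^{-4},\qquad J=\lceil\log_{1+\eta}r\rceil,\qquad \tau_0=(J+3)r/\eta,\qquad h=\lceil4(\tau_0+1)/\eta^2\rceil,$$

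which depend only on $\varepsilon$. Figure 1 gives the algorithm. The sample size $s$ comes from Lemma 3, and ROUND is defined in Lemma 4.

```
ORIENTED-DOC(S, α, β, ε)
  for t = 0 to min{d, ⌊log n / log(1/β)⌋}
    k = t + 1
    repeat ⌈8 α^(−s) (3/η)^((k+1)h)⌉ times
      X = s lifted points, drawn independently and uniformly
      L = FIT(X, k)
      if FIT did not fail, dim L ≤ k, and F_L is nonempty
        record the cluster of all points within 1+ε of F_L
  return the best recorded cluster with at least (1−ε)αn points

FIT(X, k)
  if dim span(X) ≤ k then return span(X)
  U = ∅
  repeat h times
    find Y in 𝒴(U) maximizing τ to within η²/16, or fail
    if τ(Y) ≥ τ₀ then return ROUND(Y)
    let y₁ ≤ y₂ ≤ … be the eigenvalues of Y, with eigenvectors e₁, e₂, …
    if y_(k+1) ≥ 1−η then return span(e₁, …, e_k)
    add to U a uniformly random unit vector of span(e₁, …, e_(k+1))
  fail
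```

**Figure 1: Algorithm for oriented clusters.**

### 3.1 Correctness and running time

We first check that lifting costs little.

**LEMMA 1.** *If $\mathcal C\subseteq S$ is within distance $1$ of a $t$-flat, its lift is within distance $1$ of a $k$-dimensional subspace. Conversely, if a subspace $L$ is within distance $2$ of some lifted point, then $F_L$ is a flat of dimension $\dim L-1$, and $\operatorname{dist}(p,F_L)\le(1+\eta)\operatorname{dist}(\hat p,L)$ for all $p\in S$.*

PROOF. For the first claim, take the span of the lifted flat.

For the second, let $e$ be the last coordinate vector and $e'=P_Le$. The choice of $\Lambda$ gives $\operatorname{dist}(e,L)\le\eta$, so $\langle e',e\rangle=|e'|^2\ge1-\eta^2>0$. Hence $F_L$ has dimension $\dim L-1$. Write $\hat p=\ell+z$ with $\ell\in L$ and $z\perp L$. The point $\ell+\langle z,e\rangle e'/|e'|^2$ lies in $L$ and has last coordinate $\Lambda$. Since $|\langle z,e\rangle|\le\eta|z|$, its squared distance from $\hat p$ is
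$$|z|^2+\langle z,e\rangle^2/|e'|^2\le|z|^2/(1-\eta^2)\le(1+\eta)^2|z|^2.\qquad\square$$

The next two lemmas bound the sample size. The bounds depend on neither the ambient dimension nor the norms of the points.

**LEMMA 2.** *Let $0<\gamma\le1$, let $p_1,\dots,p_N$ be points, and let $\theta_1,\dots,\theta_N\in[1,2]$. Suppose that for every $A\subseteq[N]$ there is a subspace $L_A$ of dimension at most $k$ such that $\operatorname{dist}(p_i,L_A)$ is at most $\theta_i-\gamma$ for $i\in A$ and at least $\theta_i+\gamma$ for $i\notin A$. Then $N=O(k/\gamma^4)$.*

PROOF. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_ip_ip_i^\top$. All the points are within distance $2$ of $L_{[N]}$, so $\sum_{j>k}\lambda_j\le4N$. Put $q=\lceil320k/\gamma^2\rceil$. Let $V$ be the span of the top $k+q$ eigenvectors, or the whole space if there are fewer. Write $p_i=v_i+z_i$ with $v_i\in V$ and $z_i\perp V$. Then $\|\sum_iz_iz_i^\top\|\le4N/q$, so for every $A$,
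$$\sum_i|P_{L_A}z_i|^2\le4kN/q.$$
Thus $|P_{L_A}z_i|\le\gamma/2$ for all but at most $N/20$ indices. For each index with this property, the vector
$$y_{A,i}=(I-P_{L_A})v_i+z_i=(I-P_{L_A})p_i+P_{L_A}z_i$$
has length within $\gamma/2$ of $\operatorname{dist}(p_i,L_A)$.

Let $G$ be a matrix with $\ell=\lceil2560/\gamma^2\rceil$ rows and independent $N(0,1/\ell)$ entries. By Chebyshev's inequality, $G$ changes the squared length of a fixed vector by a factor in $[1-\gamma/8,1+\gamma/8]$ with probability at least $19/20$. If this happens for $y_{A,i}$, and $i$ has the property above, then $|Gy_{A,i}|<\theta_i$ exactly when $i\in A$.

For each $A$, the set $\{i:|Gy_{A,i}|<\theta_i\}$ therefore differs from $A$ in at most $N/10$ places in expectation. By averaging and Markov's inequality, we can fix $G$ so that at least half of the sets $A$ are within Hamming distance $N/5$ of a set of the form
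$$\{i:|Mv_i+Gz_i|^2<\theta_i^2\},\qquad M:V\to\mathbb R^\ell\text{ linear}.$$

Such a set is determined by the signs of $N$ quadratic polynomials in at most $\kappa=\ell(k+q)$ variables. For $N\ge\kappa$ there are $(O(N/\kappa))^\kappa$ sign patterns [17, 21]. A Hamming ball of radius $N/5$ has at most $2^{0.73N}$ elements. Hence $2^{N-1}\le2^{0.73N}(O(N/\kappa))^\kappa$, which forces $N=O(\kappa)=O(k/\gamma^4)$. $\square$

**LEMMA 3.** *For some $s=O(k\eta^{-10}\log(1/\eta))$, a sample of $s$ independent uniform points from any finite multiset $\mathcal C$ is discriminating with probability at least $1/2$.*

PROOF. A class of functions *$\gamma$-shatters* points $p_i$ if there are levels $a_i$ such that, for every set $A$ of indices, some function in the class is at most $a_i-\gamma$ at $p_i$ for $i\in A$ and at least $a_i+\gamma$ for $i\notin A$. Let $\operatorname{fat}(\gamma)$ be the largest number of points so shattered. Mendelson and Vershynin [13, Theorem 1] prove the following, with absolute constants $c_1,c_2>0$. For every probability measure $P$ and $0<\delta<1$, a class of functions bounded by $1$ has a $\delta$-cover in $L_2(P)$ of size at most $(2/\delta)^{c_1\operatorname{fat}(c_2\delta)}$.

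For $\dim L\le k$, let $\varphi_L(p)$ be $(\operatorname{dist}(p,L)-1-4\eta)/\eta$, truncated to $[0,1]$. Points that are $\gamma$-shattered by these functions satisfy the hypothesis of Lemma 2, with $\theta_i=1+4\eta+\eta a_i$ and margin $\eta\gamma$. So $\operatorname{fat}(\gamma)=O(k/(\eta\gamma)^4)$. For $\delta=\eta/8$ we obtain covers of size at most $\mathcal N$, where $\ln\mathcal N=O(k\eta^{-8}\log(1/\eta))$.

Symmetrization, followed by the subgaussian maximal inequality on a cover for the empirical measure of $X$, gives
$$\mathbb E\sup_L\big|\operatorname{avg}_{\mathcal C}\varphi_L-\operatorname{avg}_X\varphi_L\big|\le2\delta+2\sqrt{2\ln(2\mathcal N)/s}\le\eta/2$$
for a suitable $s$ of the stated order. With probability at least $1/2$ the supremum is at most $\eta$.

In that case, suppose $L$ is within $1+4\eta$ of all but an $\eta$ fraction of $X$. Then $\operatorname{avg}_X\varphi_L\le\eta$, so $\operatorname{avg}_{\mathcal C}\varphi_L\le2\eta$. The claim follows because $\varphi_L=1$ beyond distance $1+5\eta$. $\square$

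We turn to rounding. Raising the eigenvalues of $Y$ by a factor $1+\eta$, capped at $1$, increases its trace by at least $\eta\tau(Y)$. When $\tau(Y)$ is large, this surplus pays for dropping every part of the spectrum that is too small for random rounding to concentrate.

**LEMMA 4.** *There is a polynomial-time randomized procedure* ROUND *with the following property. If $Y\in\mathcal Y(\emptyset)$ and $\tau(Y)\ge\tau_0$, then with probability at least $1/2$ it returns a subspace of dimension at most $k$ that is within $1+4\eta$ of all but an $\eta$ fraction of $X$.*

PROOF. Split $\mathbb R^m$ into orthogonal blocks. The block $E_0$ is spanned by the eigenvectors with eigenvalue at most $\eta^4$. For $1\le j\le J$, the block $E_j$ is spanned by the remaining eigenvectors with eigenvalue in $((1+\eta)^{-j},(1+\eta)^{1-j}]$. We choose subspaces $W_j\subseteq E_j$ independently and return $L=(W_0\oplus\dots\oplus W_J)^\perp$.

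*Large eigenvalues.* For $j\ge1$ put $x_j=\min\{1,(1+\eta)^{2-j}\}$ and $b_j=\dim E_j$. Every eigenvalue $y$ of this block satisfies
$$y+\eta y(1-y)\le x_j\le(1+3\eta)y. \tag{2}$$
If $x_jb_j\ge r$, let $W_j$ be a uniformly random subspace of $E_j$ of dimension $\lfloor x_jb_j\rfloor$. Otherwise let $W_j=\{0\}$. In both cases $\dim W_j\ge x_jb_j-r$.

*Small eigenvalues.* Let $Y_0=YP_{E_0}$ and $T=\operatorname{tr}Y_0$. If $T<r$, let $W_0=\{0\}$ and $R=0$. Otherwise draw $\ell=\lceil(1+2\eta)T\rceil\le(1+3\eta)T$ independent centered Gaussian vectors $g_i$ with covariance $\Sigma=Y_0/T$. Put $R=\sum_ig_ig_i^\top$, and let $W_0$ be spanned by the eigenvectors of $R$ with eigenvalue at least $1-\eta$. In both cases $P_{W_0}\preceq R/(1-\eta)$.

When $T\ge r$, the Gram matrix $\Gamma$ of the $g_i$ has the same nonzero eigenvalues as $R$. Since $\operatorname{tr}\Sigma=1$ and $\operatorname{tr}\Sigma^2\le\eta^4/T$,
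$$\mathbb E\|\Gamma-I\|_F^2=\ell(\ell+1)\operatorname{tr}\Sigma^2\le4\eta^4T.$$
Each eigenvalue of $\Gamma$ below $1-\eta$ contributes at least $\eta^2$ to $\|\Gamma-I\|_F^2$. So with probability at least $1-4\eta$ there are at most $\eta T$ of them. Whatever the value of $T$, we conclude that $\dim W_0\ge(1+\eta)T-2r$ with probability at least $1-4\eta$.

*Dimension.* On this event, (2) gives
$$\sum_{j\ge0}\dim W_j\ge\operatorname{tr}Y+\eta\tau(Y)-(J+2)r\ge\operatorname{tr}Y+r\ge m-k.$$
Hence $\dim L\le k$.

*Distances.* For $p\in X$ we have
$$\operatorname{dist}(p,L)^2\le Q_p:=\frac{p^\top Rp}{1-\eta}+\sum_{j\ge1}|P_{W_j}p|^2.$$
By (2) and the bound on $\ell$,
$$\mathbb EQ_p\le\frac{1+3\eta}{1-\eta}\,p^\top Yp\le1+5\eta.$$
The terms of $Q_p$ are independent. Each nonzero term is either a multiple of a $\chi^2$ variable with at least $r$ degrees of freedom, or the squared length of a projection onto a random subspace of dimension at least $r$. In both cases its variance is at most $2/r$ times its squared mean. Thus $\operatorname{Var}Q_p\le(2/r)(\mathbb EQ_p)^2$, and
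$$\Pr\{Q_p>(1+\eta)(1+5\eta)\}\le2\eta^2.$$
By Markov's inequality, this happens for more than an $\eta$ fraction of $X$ with probability at most $2\eta$. Finally, $(1+\eta)(1+5\eta)\le(1+4\eta)^2$, and the total failure probability is at most $6\eta\le1/2$. $\square$

**LEMMA 5.** *Suppose that the $s$ points of $X$ are within distance $1$ of a subspace of dimension at most $k$. With probability at least $\frac12(\eta/3)^{(k+1)h}$,* FIT *returns a subspace of dimension at most $k$ that is within $1+4\eta$ of all but an $\eta$ fraction of $X$. It can be implemented to take time $d\cdot\mathrm{poly}(s,1/\eta)$ on every input.*

PROOF. We may assume $m>k$. Projecting the given subspace onto the span of $X$ increases neither its dimension nor its distance from any point of $X$. After enlarging it if necessary, we have a $k$-dimensional $L^*\subseteq\mathbb R^m$ within distance $1$ of all of $X$. Let $Y^*=I-P_{L^*}$.

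Call a unit vector $u$ *good* if $u^\top Y^*u\ge1-\eta^2$. Any $(k+1)$-dimensional subspace contains a unit vector orthogonal to $L^*$, and all unit vectors within distance $\eta$ of that vector are good. The unit sphere of the subspace is covered by at most $(3/\eta)^{k+1}$ caps of radius $\eta$. So each guess is good with probability at least $(\eta/3)^{k+1}$, whatever happened before. With probability at least $(\eta/3)^{(k+1)h}$, every guess made is good. Assume this from now on. Then $Y^*\in\mathcal Y(U)$ throughout.

*Solving the programs.* Put $B=(I+\sum_{p\in X}pp^\top)^{1/2}$ and change variables to $Z=BYB$. A feasible $Z$ is positive semidefinite, with trace $\operatorname{tr}Y+\sum_pp^\top Yp\le2s$. So the feasible set lies in a Frobenius ball of radius $2s$.

It also contains the ball of radius $\xi=\eta/(12s)$ around $(1-2\xi)BY^*B+\xi I$. Indeed, a point of that ball corresponds to $Y=(1-2\xi)Y^*+E$ with $0\preceq E\preceq2\xi B^{-2}$. This matrix meets every constraint, because $B^{-2}\preceq I$, $p^\top B^{-2}p\le1$ for $p\in X$, $2\xi m\le1$, and $(1-2\xi)(1-\eta^2)\ge1-\eta/4$.

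The objective is concave and takes values in $[0,s]$ on the feasible set. The ellipsoid method [8] therefore finds a feasible point within $\eta^2/16$ of the maximum in $\mathrm{poly}(s,1/\eta)$ operations. On every input we stop it after this many operations, and fail if it has found no feasible point.

*Progress.* Let $\bar Y$ be the exact maximizer of $\tau$ on $\mathcal Y(U)$. Expanding the quadratic $\tau$ around $\bar Y$ and using optimality gives
$$\tau(Y')\le\tau(\bar Y)-\|Y'-\bar Y\|_F^2\qquad\text{for all }Y'\in\mathcal Y(U). \tag{3}$$
In particular, the computed matrix $Y$ satisfies $\|Y-\bar Y\|_F\le\eta/4$.

If the iteration ends by adding $u$, then $u^\top Yu<1-\eta$. Every $Y'\in\mathcal Y(U\cup\{u\})$ then has $\|Y'-Y\|_F\ge3\eta/4$, and so $\|Y'-\bar Y\|_F\ge\eta/2$. By (3), the maximum of $\tau$ drops by at least $\eta^2/4$.

If the first iteration does not return, the maximum starts below $\tau_0+1$. It never falls below $\tau(Y^*)=0$. Hence FIT returns within $h$ iterations.

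*Output.* If FIT returns $L=\operatorname{span}(e_1,\dots,e_k)$, then every $p\in X$ has
$$\operatorname{dist}(p,L)^2\le p^\top Yp/(1-\eta)\le(1+4\eta)^2.$$
Otherwise it calls ROUND, which succeeds with probability at least $1/2$ by Lemma 4. $\square$

Combining the lemmas gives our result on flat fitting.

**THEOREM 1.** *There is $K=O(\varepsilon^{-10}\log(2/\varepsilon))$ with the following property. Let $\mathcal C\subseteq S$ have at least $\alpha n$ points, all within distance $w/2$ of a $t$-flat. Given $S,w,t,\alpha,\varepsilon$, we can compute in time $O((2/\alpha)^{K(t+1)}nd)$ a list of flats of dimension at most $t$, together with the points within $(1+\varepsilon)w/2$ of each. With probability at least $3/4$, one of these flats is within $(1+\varepsilon)w/2$ of at least $(1-\varepsilon)|\mathcal C|$ points of $\mathcal C$.*

PROOF. Run the inner loop of Figure 1 for this value of $t$. In one trial, $X$ lies in the lift of $\mathcal C$ with probability at least $\alpha^s$, and it is then a uniform sample of that lift. By Lemmas 1, 3, and 5, with probability at least
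$$\tfrac14\,\alpha^s(\eta/3)^{(k+1)h}$$
the trial produces a subspace $L$ of dimension at most $k$ within $1+5\eta$ of at least $(1-2\eta)|\mathcal C|$ lifted points of $\mathcal C$. By Lemma 1, $F_L$ has dimension at most $t$ and is within $(1+\eta)(1+5\eta)\le1+\varepsilon$ of the corresponding points. All trials fail with probability at most $e^{-2}<1/4$.

A trial costs $d\cdot\mathrm{poly}(s,1/\eta)+O(ndk)$. We have $s=O(k\eta^{-10}\log(1/\eta))$ and $h=O(\eta^{-8}\log(1/\eta))$, which gives the stated time. $\square$

By (1), the outer loop reaches the dimension of an optimal cluster. The costs of its rounds form a geometric series, and we obtain the main theorem.

**THEOREM 2.** *Suppose that $\mathrm{OPT}\ge1$, which holds in particular under $(*)$. With probability at least $3/4$,* ORIENTED-DOC *returns a $(1-\varepsilon)\alpha$-dense oriented cluster of width $(1+\varepsilon)w$ and score at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is*
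$$O\!\left((2/\alpha)^K\,d\;n^{1+K\log(2/\alpha)/\log(1/\beta)}\right).$$

**REMARK 1.** One could instead require that $\mathcal C$ have extent at most $w$ along every unit vector of $\mathcal D$. By Jung's theorem, such a cluster has width $\sqrt2\,w$ in our sense. Running the algorithm at that width proves Theorem 2 for this definition, with output width $(1+\varepsilon)\sqrt2\,w$.

## 4. LOWER BOUNDS

Fix an integer $\rho\ge1$. Call an algorithm *$(\rho,\varepsilon)$-approximate* if, on every rational input satisfying $(*)$, it returns with probability at least $2/3$ a cluster of width $\rho w$ and score at least $(1-\varepsilon)\mathrm{OPT}$, together with its flat. Its output can be verified, so we may also run it, with a time limit, on inputs that violate $(*)$. In this section time is measured in the bit model, and we suppress factors polynomial in $d$ and in the bit length of a coordinate.

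We use the randomized forms of two standard hypotheses. ETH [11] says that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. Gap-ETH [7, 12] concerns 3-CNF formulas with $O(\nu)$ clauses. It says that, for some $\delta,c_0>0$, time $O(2^{c_0\nu})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses.

### 4.1 From equations to clusters

It is easy to encode a linear equation as a point. The difficulty is that the score may prefer a flat of the wrong dimension. We prevent this by replacing each equation with a cloud of points in general position.

The unknown is a $g\times t$ matrix $x$. Each equation $e$ has the form $xa_e=y_e$, where $y_e\in\mathbb Q^g$ and the entries of $a_e\in\mathbb Q^t$ sum to $1$. It has a positive integer weight $N_e\le N$. Given rationals $H\ge1$ and $\xi>0$, put
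$$\Lambda_0=4\rho(tN^t)^t,\qquad R=tN^t\Lambda_0,\qquad\Lambda_1=(2\rho+R)/\xi,\qquad\Lambda_2=\Lambda_1HR.$$
Let $q_i=\Lambda_0(i,i^2,\dots,i^t)$, so that $|q_i|\le R$ for $i\le N$. The point set $S\subset\mathbb R^t\times\mathbb R^g$ is the multiset union of the clouds
$$S_e=\{(\Lambda_2a_e+q_i,\ \Lambda_1y_e):1\le i\le N_e\}.$$
The coordinates have bit length polynomial in $t$, $\log N$, and the lengths of the given numbers. A flat *touches* $e$ if it is within distance $\rho$ of a point of $S_e$. It is *anchored* if it is within distance $\rho$ of more than $t$ points of a single cloud.

**LEMMA 6.** *(a) If $\|x\|\le H$, some $t$-flat is within distance $1$ of all points in the clouds of the equations that $x$ satisfies.*

*(b) An anchored flat has dimension $t+j$ for some $j\ge0$. Moreover, there are a matrix $x$ and a $j$-dimensional subspace $V\subseteq\mathbb R^g$ such that $\operatorname{dist}(y_e-xa_e,V)\le\xi$ for every equation $e$ that the flat touches.*

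PROOF. (a) Take the graph of $z\mapsto(\Lambda_1/\Lambda_2)xz$. Its vertical distance from a point of such a cloud is $(\Lambda_1/\Lambda_2)|xq_i|\le1$.

(b) Take $t+1$ points of one cloud that are near the flat. Their differences from one of them, divided by $\Lambda_0$, form a nonsingular $t\times t$ integer matrix of norm at most $tN^t$. Its least singular value is at least $(tN^t)^{1-t}$. So for every $v\in\mathbb R^t$, two of the corresponding values $\langle v,q_i\rangle$ differ by at least $4\rho|v|$.

If $(v,c)$ is a unit normal of the flat, these values differ by at most $2\rho$. Hence $|v|\le1/2\le|c|$. The normal space is therefore $\{(Ac,c):c\in W\}$ for some subspace $W\subseteq\mathbb R^g$ and some linear map $A:W\to\mathbb R^t$ with $\|A\|\le1$. Put $V=W^\perp$ and $j=\dim V$. The flat has dimension $t+j$, and it is given by $A^\top z+P_Wy=y_0$ for some $y_0\in W$.

A point within distance $\rho$ of the flat satisfies this equation up to an error of $2\rho$. So for each touched $e$,
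$$|\Lambda_2A^\top a_e+\Lambda_1P_Wy_e-y_0|\le2\rho+R.$$
Let $x=(y_0\mathbf 1^\top-\Lambda_2A^\top)/\Lambda_1$. Since $\mathbf 1^\top a_e=1$, we get $|P_W(y_e-xa_e)|\le\xi$. $\square$

### 4.2 The exponent

**THEOREM 3.** *Under Gap-ETH there are absolute constants $c,\varepsilon_0>0$ with the following property. For fixed $\rho$, $\beta<1/2$, $\alpha\le\beta^{1/c}$, and $\varepsilon<\min\{\varepsilon_0,1-2\beta\}$, no $(\rho,\varepsilon)$-approximate algorithm runs in time $n^{c\log\alpha/\log\beta}$.*

PROOF. Take $c=\min\{c_0/19,1/3\}$ and $\varepsilon_0=\delta/13$. Let $b=\lfloor\frac13\log_2(1/\alpha)\rfloor\ge1$ and $g=3b$. View the coordinates of $\mathbb R^g$ as three *slots* of length $b$.

Given a formula, split its variables into $\lceil\nu/b\rceil$ blocks of size $b$, padding the last. The unknown matrix has three columns $x_{u,1},x_{u,2},x_{u,3}$ for each block $u$, so $t=3\lceil\nu/b\rceil$. In the intended solution, $x_{u,l}$ holds the assignment to block $u$ in slot $l$ and is zero elsewhere.

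A *family* is a list of equations with a common left side and distinct right sides. For each clause, whose literals lie in blocks $u_1,u_2,u_3$, we create 13 families, keeping any repetitions.

1. For $i,l\in\{1,2,3\}$: the equations $x_{u_i,l}=y$, for all 0/1 vectors $y$ supported on slot $l$.
2. For $i\in\{1,2,3\}$: the equations $\frac13\sum_lx_{u_i,l}=\frac13(z,z,z)$, for all $z\in\{0,1\}^b$.
3. The equations $\frac13\sum_ix_{u_i,i}=\frac13(z_1,z_2,z_3)$, for all $z_1,z_2,z_3\in\{0,1\}^b$ such that some $z_i$, read as an assignment to $u_i$, makes the $i$th literal true.

Let $\Phi$ be the number of families and $M\le2^g\Phi\le\Phi/\alpha$ the number of equations. Give every equation weight $N=\lceil2tM\beta^{-t}\rceil$, and let $H=tb$.

Choose $\xi\le1/10$ so that, for every $j$, a subset of $\{0,1\}^g$ or of $\{0,\frac13\}^g$ within distance $\xi$ of a $j$-flat is contained in a $j$-flat. There are finitely many such subsets, so $\xi$ depends only on $g$. A $j$-flat contains at most $2^j$ vertices of either cube, since some $j$ coordinates determine its points.

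Put $\sigma=\Phi N\beta^t$, and consider any cluster of width $\rho w$. If its flat is not anchored, its score is at most $tM\le\sigma/2$. If its flat is anchored and has dimension $t+j$, then by Lemma 6(b) it touches at most $2^j$ equations of each family. Its score is then at most $(2\beta)^j\sigma$. In particular, no score exceeds $\sigma$.

Suppose that the formula is satisfiable. The intended solution satisfies one equation of every family. Lemma 6(a) gives a cluster of width $w$ with $\Phi N\ge\alpha n$ points and score $\sigma$. So $\mathrm{OPT}=\sigma$ and $(*)$ holds.

Suppose instead that every assignment violates at least a $\delta$ fraction of the clauses. Consider an anchored flat with $j=0$, and the matrix $x$ from Lemma 6(b). Round its entries to the nearest integers to obtain $\bar x$. Assign to block $u$ the first slot of $\bar x_{u,1}$ if this is a 0/1 vector, and an arbitrary value otherwise.

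If the flat touches all 13 families of a clause, then $\bar x$ satisfies the touched equations of type 1 exactly. It satisfies the touched equations of types 2 and 3 to within $2\xi<1/3$, and hence exactly, because both sides lie in $\frac13\mathbb Z^g$. The assignment therefore satisfies the clause. It follows that the flat misses at least $\delta\Phi/13$ families, so its score is at most $(1-\delta/13)\sigma$. All other flats have score at most $\max\{1/2,2\beta\}\sigma$. Every score is thus below $(1-\varepsilon)\sigma$.

A $(\rho,\varepsilon)$-approximate algorithm therefore distinguishes the two cases. We have $n=\beta^{-t}\mathrm{poly}(\nu)$ and $\log_2(1/\alpha)\le6b$, so
$$n^{c\log\alpha/\log\beta}=\alpha^{-ct}\,\mathrm{poly}(\nu)\le2^{18c\nu}\,\mathrm{poly}(\nu).$$
This also bounds the time to build $S$, since $c\log\alpha/\log\beta\ge1$. As $18c<c_0$, this contradicts Gap-ETH. $\square$

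**REMARK 2.** The hypothesis $\mathrm{OPT}\ge1$ cannot simply be removed from Theorem 2. Take $N=\lceil3t/\alpha\rceil$ in the construction above. Then $n$ is polynomial in $\nu$, and a flat that is not anchored covers fewer than $\alpha n/2$ points. The analysis of anchored flats is unchanged. By the PCP theorem, finding the cluster promised by Theorem 2 on all inputs is NP-hard for $\beta<1/2$, $\alpha\le1/8$, and sufficiently small $\varepsilon$.

### 4.3 The loss in quality

The next reduction splits a Subset Sum instance into groups, as is customary in lower bounds for $k$-SUM (compare [16]).

**THEOREM 4.** *Under ETH, for any fixed $\rho$ and $0<\alpha,\beta<1$, no $(\rho,0)$-approximate algorithm runs in time $n^{o(\log n)}$.*

PROOF. By sparsification [11] and the textbook reduction from 3-SAT, ETH rules out time $2^{o(\nu)}$ for Subset Sum with $\nu$ positive integers of $O(\nu)$ bits. Let $T$ be the target. Split the integers into $m=\lceil\sqrt\nu\rceil$ groups of size at most $m$, and let $A_j$ be the set of subset sums of group $j$.

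Take $g=1$, $t=m+1$, and unknowns $x_0,\dots,x_m$. The equation $x_0=0$ has weight $N$. The *light* equations have weight $1$. They are $x_j=a$ for all $1\le j\le m$ and $a\in A_j$, together with
$$(x_1+\dots+x_m)/m=T/m.$$
Their number is $M\le m2^m+1$. Let $H=T$ and $\xi=1/(3m)$. Choose $N=2^{O(m)}$ so that
$$N\ge\alpha(N+M),\qquad N>\beta(N+M),\qquad N\beta^t>t+M.$$

The solution $x=0$ gives a cluster of score at least $N\beta^t$. Flats that are not anchored have smaller score, and so does the whole space $\mathbb R^{t+1}$. Every cluster of score at least $N\beta^t$ therefore comes from an anchored hyperplane and has at least $N\ge\alpha n$ points. Thus $(*)$ holds.

If the Subset Sum instance has a solution, Lemma 6(a) gives $\mathrm{OPT}\ge(N+m+1)\beta^t$. Conversely, suppose that a cluster of width $\rho w$ has at least this score. Its hyperplane touches at least $m+1$ light equations, and by Lemma 6(b) a single $x$ satisfies all of them to within $\xi$. Since $2\xi<1$, they consist of one equation $x_j=a_j$ for each $j$, together with the last equation. Hence $|\sum_ja_j-T|\le2m\xi<1$, and so $\sum_ja_j=T$.

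A $(\rho,0)$-approximate algorithm therefore decides Subset Sum. Since $n=2^{O(\sqrt\nu)}$, time $n^{o(\log n)}$ would be $2^{o(\nu)}$. $\square$

## 5. CONCLUSIONS

A $\beta$-balanced measure confines a competitive cluster to $O(\log n)$ unbounded directions. We have shown that approximately finding a dense cluster costs only a constant factor in time per direction. Together these facts give a polynomial-time scheme for oriented clusters when $\mathrm{OPT}\ge1$. Under the hypotheses of Section 4, some loss in quality is necessary, and in the range of Theorem 3 so is an exponent of order $\log\alpha/\log\beta$.

Our results are theoretical, and the constant $K$ is far too large for practical use. We do not know whether $\varepsilon$ can be removed from the exponent of $n$, or whether a faster algorithm exists for exact flats, where $w=0$.
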